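# MAXIMA OF PARTIAL SUMS OF A STATIONARY SEQUENCE OVER AN ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

Attach the terms of a strictly stationary sequence with mean zero and variance one to nonrandom points $t_1,t_2,\dots$ of $R^d$. Let $M_n$ be the largest sum of those of the first $n$ terms whose points lie in a half-infinite rectangle. We ask when $M_n/n\to0$ a.s. for every choice of the points. A positive nonincreasing bound $\psi(n)$ on the covariances guarantees this if and only if $\sum\psi(n)/(n\log n)<\infty$, even among mixing sequences of signs. We also determine the spectral measures for which every stationary sequence, ergodic or not, has the property, and those for which at least one has it. The second condition is necessary and sufficient for Gaussian sequences.

*AMS subject classifications.* Primary 60F15; secondary 37A30, 60G10, 62G08.

*Key words and phrases.* Maxima of partial sums, stationary sequences, weighted ergodic theorem, microscopic sets, monotone regression.

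## 0. Introduction

Throughout, $X=\{X_k:k\in\mathbb Z\}$ is a real, strictly stationary, integrable sequence with mean zero. A *design* is a nonrandom sequence $t_1,t_2,\dots$ in $R^d$, with repetitions allowed. Order $R^d$ coordinatewise, let $\mathfrak R$ be the class of sets $\{y:y\ge x\}$, and put

$$S_n(A)=\sum_{1\le k\le n,\ t_k\in A}X_k,\qquad M_n=\sup_{A\in\mathfrak R}S_n(A).$$

Such maxima govern the consistency of monotone regression (Hanson, Pledger and Wright (1973), Wright (1979)).

Smythe (1980) proved two strong laws for maxima of this kind. The first concerns upper layers and points drawn at random, and allows the $X_k$ to be either independent or stationary and ergodic. The second says that $M_n/n\to0$ a.s. for *every* design, but is proved only for independent $X_k$. We take up the missing case.

**DEFINITION 0.1.** $X$ is *design-free* if, for every $d$ and every design in $R^d$, $M_n/n\to0$ a.s. The null set may depend on the design.

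Our question is:

(0.1) Which stationary sequences are design-free, and how much correlation can they have?

Ergodicity is not enough: take $X_k=(-1)^kX_0$ with $X_0$ a random sign, and let $t_k$ be the parity of $k$. In Section 1 we show that $X$ is design-free exactly when

$$n^{-1}\textstyle\sum_{k=1}^n a_kX_k\to0\ \text{ a.s.\quad for every bounded nonrandom sequence }\{a_k\}.\tag{0.2}$$

Conze (1973) proved (0.2) for transformations with Lebesgue spectrum, in the form of an ergodic theorem along subsequences of positive lower density. Examples of divergence along subsequences go back to that paper and to Friedman and Ornstein (1972); see [10], Chapter 8. If the covariances are bounded in modulus by $\psi(n)$, the strong law of Lyons (1988), applied to $a_kX_k$, gives (0.2) when $\sum\psi(n)/n<\infty$. The uniform ergodic theorem of Adams and Nobel (2010) concerns stationary sampling, and the fixed-design bounds of Baraud (2026) concern independent errors. We know of no earlier sharp condition for (0.2) on the covariances or the spectrum.

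From Section 2 on we assume $EX_0^2=1$. With $\mathbb T=R/\mathbb Z$ and $e(x)=\exp(2\pi\sqrt{-1}\,x)$, write

$$r(n)=EX_0X_n=\int_{\mathbb T}e(n\theta)\,d\sigma(\theta).$$

The spectral measure $\sigma$ is a symmetric probability measure.

**DEFINITION 0.2** (see [2]). A subset of $\mathbb T$ is *microscopic* if, for each $\varepsilon>0$, it can be covered by arcs $I_1,I_2,\dots$ with lengths $|I_j|\le\varepsilon^j$.

In Section 2 we show that all stationary sequences with spectral measure $\sigma$, ergodic or not, are design-free if and only if $\sigma$ charges no microscopic set. Microscopic sets have Hausdorff dimension zero, so this condition is much weaker than absolute continuity.

In Section 3 we show that some sequence with spectral measure $\sigma$ is design-free if and only if the Gaussian one is. This happens exactly when the largest mass carried by $\log\log(1/\delta)$ arcs of length $\delta$ tends to zero with $\delta$.

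Sections 4 and 5 give the critical rate of decay. For positive nonincreasing $\psi$, the bound $|r(n)|\le\psi(n)$ makes $X$ design-free if

$$\sum_{n\ge2}\frac{\psi(n)}{n\log n}<\infty.\tag{0.3}$$

Thus $(\log\log n)^{-1-\varepsilon}$ suffices, where the criterion of [12] covers $(\log n)^{-1-\varepsilon}$ but not $(\log n)^{-1}$. If (0.3) fails, there are a mixing sequence of signs obeying the bound and a design on the line for which $\limsup M_n/n=EX_0^+$ a.s., the largest value possible. For Gaussian sequences, by contrast, $r(n)\to0$ is enough. The series (0.3) is also the threshold found by Lyons (1986) in a different problem, that of the measures which charge non-normal numbers.

## 1. Designs, weights and the monotone regression estimator

Let $B_j=\{k:2^j\le k<2^{j+1}\}$ for $j\ge0$. Put $\langle a,x\rangle_j=2^{-j}\sum_{k\in B_j}a_kx_k$, and let $\|\cdot\|_j$ be the corresponding norm. We often use the following consequence of the ergodic theorem:

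(1.1) If $\{Z_k\}$ is stationary and integrable, then $2^{-j}\sum_{k\in B_j}|Z_k|$ converges a.s. to a variable with mean $E|Z_0|$.

**THEOREM 1.1.** *The following are equivalent:*

(a) *$X$ is design-free;*

(b) *$M_n/n\to0$ a.s. whenever $d=1$ and each $t_k$ is $0$ or $1$;*

(c) *(0.2) holds;*

(d) *$\langle a,X\rangle_j\to0$ a.s. for every bounded sequence $a$.*

*They imply that $M_n^*=\sup_{A\in\mathfrak R}|S_n(A)|$ is $o(n)$ a.s. for every design.*

**PROOF.** Plainly (a) implies (b), and (c) implies (d).

Assume (b). For each set $H$ of positive integers, the design $t_k=1_H(k)$ gives $\limsup n^{-1}\sum_{k\le n}1_H(k)X_k\le0$ a.s. In particular the limit of $n^{-1}\sum_{k\le n}X_k$ is nonpositive. It has mean zero, so it vanishes. Using both $H$ and its complement, we get (0.2) for $a=1_H$. Linear combination and uniform approximation give (c), since $n^{-1}\sum_{k\le n}|X_k|$ is a.s. bounded.

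Assume (d), and fix a design and an integer $m\ge1$. Give $B_j$ the following $d+1$ linear orders: the natural one and, for each coordinate, the order in which that coordinate of $t_k$ decreases, with ties broken arbitrarily. Every set

$$H=\{k\in B_j:k\le n,\ t_k\ge x\}$$

is an intersection of initial segments for these orders. Round the length of each segment down to one of the numbers $\lceil l2^j/m\rceil$, $0\le l\le m$. We obtain sets $H_{j,1},\dots,H_{j,p}$, with $p=(m+1)^{d+1}$, such that each $H$ differs from one of them in at most $(d+1)2^j/m$ elements. So for any $b>0$,

$$D_j:=\max_H|\langle1_H,X\rangle_j|\le\max_{l\le p}|\langle1_{H_{j,l}},X\rangle_j|+\frac{(d+1)b}{m}+2^{-j}\sum_{k\in B_j}|X_k|1_{\{|X_k|>b\}}.$$

The first term tends to zero a.s., by (d) applied to the indicators of the $p$ sets $\bigcup_jH_{j,l}$. By (1.1),

$$E\limsup D_j\le(d+1)b/m+E|X_0|1_{\{|X_0|>b\}}.$$

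Letting $m\to\infty$ and then $b\to\infty$ shows that $D_j\to0$ a.s. Hence $0\le M_n\le M_n^*\le\sum_{2^j\le n}2^jD_j=o(n)$ a.s. ∎

The last argument works for any Vapnik–Chervonenkis class in place of $\mathfrak R$. The approximating sets, bounded in number independently of $j$, are then supplied by the covering bound of Dudley (1978).

Now let $d=1$ and $y_k=g(t_k)+X_k$. Let $\hat g_n$ be the nondecreasing least-squares fit to the first $n$ observations.

**COROLLARY 1.2.** *$X$ is design-free if and only if*

$$n^{-1}\textstyle\sum_{k\le n}|\hat g_n(t_k)-g(t_k)|\to0\quad\text{a.s.}$$

*for every design on the line and every bounded nondecreasing $g$.*

**PROOF.** Perturb the fit by small multiples of indicators. This shows that the residuals $y_k-\hat g_n(t_k)$ have nonpositive sum over every right half-line, and zero sum over each set $\{\hat g_n>\lambda\}$. They therefore have nonnegative sum over the interval $\{g\le\lambda<\hat g_n\}$, so the sum of $\hat g_n-g$ over that interval is at most $2M_n^*$.

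We may suppose $0\le g\le1$. Taking $\lambda=0,1/m,\dots,1$ gives

$$\textstyle\sum_{k\le n}(\hat g_n(t_k)-g(t_k))^+\le n/m+2(m+1)M_n^*.$$

The negative part is bounded in the same way, and Theorem 1.1 gives consistency. Conversely, if $g=0$ then $M_n\le\sum_{k\le n}|\hat g_n(t_k)|$, so consistency implies (b). ∎

## 2. Spectral measures for which the law always holds

Let $\mathcal D_j$ be the partition of $\mathbb T$ into $2^j$ equal dyadic arcs. Given weights with $|a_k|\le1$, put

$$f_j(\theta)=2^{-j}\sum_{k\in B_j}a_ke(k\theta),\qquad v_I=\sup_I|f_j|+\int_I|f_j'|\quad(I\in\mathcal D_j).$$

As in Gallagher's (1967) proof of the large sieve, $v_I\le2^j\int_I|f_j|+2\int_I|f_j'|$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\sum_{I\in\mathcal D_j}v_I^2\le2^{j+1}\int_{\mathbb T}|f_j|^2+2^{3-j}\int_{\mathbb T}|f_j'|^2\le2+128\pi^2=:C.\tag{2.1}$$

We also need the elementary bound

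$$\Big|2^{-j}\sum_{k\in B_j}e(kx)\Big|\ge2/\pi\qquad\text{if }|x|\le2^{-j-1}.\tag{2.2}$$

**THEOREM 2.1.** *Let $\sigma$ be a symmetric probability measure on $\mathbb T$. Every stationary sequence with spectral measure $\sigma$, ergodic or not, is design-free if and only if $\sigma$ vanishes on all microscopic Borel sets.*

**PROOF.** We first show that the condition on $\sigma$ is equivalent to

$$\sigma(\limsup I_j)=0\quad\text{whenever the }I_j\text{ are arcs with }|I_j|\le2^{-j}.\tag{2.3}$$

Given a microscopic set, take for each $m\ge1$ a cover whose $i$th arc has length at most $2^{-2^mi}$, and give that arc the index $j=2^{m-1}(2i-1)$. The set then lies in $\limsup I_j$.

Conversely, suppose that $\Lambda=\limsup I_j$ has positive measure. Fix $m$, and for $i\ge1$ choose $j_i$ independently and uniformly from $\{mi,\dots,mi+m-1\}$. Each point of $\Lambda$ lies a.s. in $\bigcup_iI_{j_i}$. By Fubini's theorem some choice covers $\sigma$-almost all of $\Lambda$, and $|I_{j_i}|\le(2^{-m})^i$. The intersection of these unions over $m$ is a microscopic Borel set of positive measure.

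Assume (2.3), and fix $\eta>0$. There is a $J$ such that $\sigma(\bigcup_{j\ge J}I_j)\le\eta$ for every choice of $I_j\in\mathcal D_j$. Otherwise we could choose arcs over successive finite ranges of $j$, each range covering mass greater than $\eta$, and get $\sigma(\limsup I_j)\ge\eta$.

For $j=J,J+1,\dots$ in turn, choose $I_j\in\mathcal D_j$ to maximize $\sigma(I_j\setminus\bigcup_{J\le i<j}I_i)$. Let $F$ be the complement of the union of the chosen arcs. Then $\sigma(F^c)\le\eta$, and

$$\sum_{j\ge J}\max_{I\in\mathcal D_j}\sigma(I\cap F)\le\sum_{j\ge J}\sigma\Big(I_j\setminus\bigcup_{J\le i<j}I_i\Big)\le\eta.\tag{2.4}$$

Realize $X$ on sequence space, with shift $T$. Let $Y_0$ be the image of $X_0$ under the spectral projection of the shift operator corresponding to $F$, and put $Y_k=Y_0\circ T^k$. The complex sequences $Y$ and $X-Y$ are strictly stationary, with spectral measures $\sigma|_F$ and $\sigma|_{F^c}$. By (2.1) and (2.4),

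$$\sum_jE|\langle a,Y\rangle_j|^2=\sum_j\int_F|f_j|^2\,d\sigma<\infty,$$

so $\langle a,Y\rangle_j\to0$ a.s. By (1.1),

$$E\limsup|\langle a,X\rangle_j|\le E|X_0-Y_0|\le\eta^{1/2}.$$

As $\eta$ is arbitrary, condition (d) of Theorem 1.1 holds.

Finally, suppose (2.3) fails for arcs $I_j$ with midpoints $c_j$. Let $\Theta$ have law $\sigma$, and let $\Phi$ be uniform on $\mathbb T$ and independent of $\Theta$. The sequence $X_k=\sqrt2\cos2\pi(k\Theta+\Phi)$ is stationary with spectral measure $\sigma$, and the corresponding sine sequence has the same law. If $X$ were design-free, we would have

$$2^{-j}\textstyle\sum_{k\in B_j}a_ke(k\Theta)\to0\quad\text{a.s.}$$

for all bounded complex weights. Take $a_k=e(-kc_j)$ on $B_j$. By (2.2), convergence fails whenever $\Theta\in\limsup I_j$. ∎

By (1.1), the functions on a given dynamical system which generate design-free sequences form a closed subspace of $L^1$. So if all square-integrable functions of mean zero satisfy the spectral condition, all integrable functions of mean zero generate design-free sequences. This includes the case of Lebesgue spectrum.

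## 3. Spectral measures for which the law can hold

Let $q(K,\delta)$ be the supremum of the $\sigma$-measures of unions of at most $K$ arcs, each of length at most $\delta$. Clearly

$$q(mK,\delta)\le m\,q(K,\delta)\qquad(m=1,2,\dots).\tag{3.1}$$

**THEOREM 3.1.** *For a symmetric probability measure $\sigma$ on $\mathbb T$, the following are equivalent:*

(i) *some stationary sequence with spectral measure $\sigma$ is design-free;*

(ii) *the Gaussian sequence with spectral measure $\sigma$ is design-free;*

(iii) *$q(\lceil\log j\rceil,2^{-j})\to0$ as $j\to\infty$.*

**PROOF.** It suffices to show that (i) implies (iii) and that (iii) implies (ii).

Suppose (iii) fails, and let $X$ have spectral measure $\sigma$. Put $K_j=\lceil(\log j)/10\rceil$. By (3.1) there are $c>0$ and an infinite set $\mathcal J$ such that, for $j\in\mathcal J$, some $K_j$ arcs of length $2^{-j}$ carry mass at least $c$. Thin $\mathcal J$ so that the ranges $R_j=\{i:j/2<i\le j\}$ are disjoint.

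For $i\in R_j$, let $V_i\subset R^{B_i}$ be spanned by the sequences $\cos2\pi kx$ and $\sin2\pi kx$, where $x$ runs over the midpoints of these arcs. Let $\Pi_i$ be the orthogonal projection onto $V_i$, extended to complex vectors, and write $e_\theta=(e(k\theta))_{k\in B_i}$. By (2.2),

$$E\|\Pi_iX\|_i^2=\int\|\Pi_ie_\theta\|_i^2\,d\sigma(\theta)\ge4c/\pi^2.$$

The variables $\|\Pi_iX\|_i^2$ are dominated by averages of the $X_k^2$, so they are uniformly integrable. Hence there is a $\beta>0$ with $P\{\|\Pi_iX\|_i\ge\beta\}\ge2\beta$ for all these $i$.

Call $i$ *large* if $\|\Pi_iX\|_i\ge\beta$. With probability at least $\beta$, the range $R_j$ contains at least $\beta j/2$ large indices. The event $\Omega_0$ that this happens for infinitely many $j\in\mathcal J$ therefore has probability at least $\beta$.

The unit sphere of $V_i$ has a $\frac12$-net with at most $5^{2K_j}\le25j^{1/2}$ points. Choose the restriction of $a$ to $B_i$ uniformly from this net, independently for different $i$ and independently of $X$. Put $a=0$ on the remaining blocks. Given $X$, each large $i\in R_j$ satisfies $\langle a,X\rangle_i\ge\beta/2$ with probability at least $1/(25j^{1/2})$. On $\Omega_0$ these probabilities have infinite sum. By the Borel–Cantelli lemma and Fubini's theorem, there is a nonrandom $a$ with

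$$\|a\|_i\le1\ \text{ for all }i,\qquad P\{\limsup\langle a,X\rangle_i\ge\beta/2\}>0.\tag{3.2}$$

To pass to bounded weights, fix $b>0$ and put $a_k'=a_k1_{\{|a_k|\le b^2\}}$. Then

$$|(a_k-a_k')X_k|\le a_k^2/b+|a_kX_k|1_{\{|X_k|>b\}}.$$

If $X$ were design-free, the Cauchy–Schwarz inequality and (1.1) would give

$$E\limsup|\langle a,X\rangle_i|\le1/b+\big(EX_0^21_{\{|X_0|>b\}}\big)^{1/2}$$

for every $b$, contrary to (3.2). Thus (i) implies (iii).

Now assume (iii), so that $\sigma$ has no atoms. Let $W,W'$ be independent real Gaussian white noises on $\mathbb T$ with intensity $\sigma$. The Gaussian sequence can be written as $\int\cos2\pi k\theta\,dW+\int\sin2\pi k\theta\,dW'$. So it is enough to prove that $\int f_j\,dW\to0$ a.s. whenever $|a_k|\le1$.

Say that a dyadic arc $I$ has *class* $u$ if $2^{-u-1}<\sigma(I)\le2^{-u}$. Fix $\eta>0$. Call $I\in\mathcal D_j$ *heavy* if it has a class $u$ with $2^u\le\eta^{-1}\log j$, and let $A_j$ be the union of the heavy arcs. There are at most $2\eta^{-1}\log j$ of them, so $\sigma(A_j)\to0$ by (iii) and (3.1).

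The other arcs have mass at most $\eta/\log j$. By (2.1), the real and imaginary parts of $\int_{A_j^c}f_j\,dW$ have variance at most $C\eta/\log j$. Hence, by the Borel–Cantelli lemma,

$$\limsup\Big|\int_{A_j^c}f_j\,dW\Big|\le4(C\eta)^{1/2}\quad\text{a.s.}\tag{3.3}$$

Let $\xi_I$ be the oscillation on $I$ of the continuous process $\theta\mapsto W([0,\theta))$. Integration by parts gives $|\int_If_j\,dW|\le v_I\xi_I$, and so

$$\Big|\int_{A_j}f_j\,dW\Big|^2\le C\sum_{I\in\mathcal D_j\text{ heavy}}\xi_I^2.\tag{3.4}$$

For $\sigma(I)>0$, the ratio $\xi_I^2/\sigma(I)$ is distributed as the squared range of Brownian motion on $[0,1]$. Thus $E\exp(c_0\xi_I^2/\sigma(I))\le\exp(1)$ for an absolute constant $c_0>0$.

Since $\sigma(A_j)$ may tend to zero very slowly, we shall take a union bound over classes instead of generations. The maximal arcs of class $u$ are disjoint, and there are fewer than $2^{u+1}$ of them. None contains two disjoint arcs of class $u$. The class-$u$ arcs inside a maximal one therefore form a chain occupying consecutive generations.

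Let $\mathcal I_{u,j}$ be the family of maximal class-$u$ arcs which contain a class-$u$ member of $\mathcal D_j$. As $j$ increases, each maximal arc enters this family once and leaves it once. So the family takes at most $2^{u+2}$ different values. For each value, independence and Markov's inequality give

$$P\Big\{c_02^u\sum_{I\in\mathcal I_{u,j}}\xi_I^2>\#\mathcal I_{u,j}+u\Big\}\le\exp(-u).$$

As $\sum2^{u+2}\exp(-u)<\infty$, a.s. none of these events occurs, for any $j$, once $u$ is large.

The smallest class $u_j$ present in $\mathcal D_j$ tends to infinity. Also $\xi_I$ increases with $I$, and $\#\mathcal I_{u,j}$ is the number of class-$u$ arcs in $\mathcal D_j$. Summing over the heavy classes, we find that a.s., for large $j$,

$$c_0\sum_{I\in\mathcal D_j\text{ heavy}}\xi_I^2\le2\sigma(A_j)+\sum_{u\ge u_j}u2^{-u}.$$

The right side tends to zero. Since $\eta$ is arbitrary, (3.3) and (3.4) prove (ii). ∎

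A Gaussian sequence is ergodic whenever $\sigma$ has no atoms. An atomless measure on a sufficiently thin Cantor set violates (iii). So there are ergodic Gaussian sequences which are not design-free.

## 4. Sufficient conditions on the covariances

Let $\psi$ be positive and nonincreasing on the positive integers. By condensation, (0.3) is equivalent to $\sum_j\psi(L^j)/j<\infty$ for any fixed integer $L\ge2$. It is also equivalent to $\sum_m\psi(2^{2^m})<\infty$.

**THEOREM 4.1.** *A stationary sequence with mean zero and variance one is design-free if either*

(a) *$r(n)\le\psi(n)$ for all $n\ge1$, where $\psi$ is positive, nonincreasing and satisfies (0.3); or*

(b) *it is Gaussian and $r(n)\to0$.*

**PROOF.** We use Dirichlet's box principle, in a way familiar from the theory of thin sets [9], to show that

$$q(K,150^{-K})\le4\Big(2^{-K}+\sup_{n\ge2^K}r(n)^+\Big).\tag{4.1}$$

Take $K$ arcs of length at most $150^{-K}$, with midpoints $c_1,\dots,c_K$. Divide $\mathbb T^K$ into $6^K$ equal cubes. Among the integers $n=2^Kl$, $1\le l\le12^K$, there is a set $H$ of size $2^K$ for which the points $(nc_1,\dots,nc_K)$ lie in a single cube.

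If $\theta$ is in the arc with midpoint $c_i$ and $n\in H$, then $n\theta$ is within $\frac12(24/150)^K<\frac1{12}$ of $nc_i$. So the points $n\theta$, $n\in H$, lie in an arc of length $\frac13$, and

$$\Big|2^{-K}\sum_{n\in H}e(n\theta)\Big|\ge\tfrac12.$$

The square of the left side has $\sigma$-integral $4^{-K}\sum_{n,n'\in H}r(n-n')$. Distinct members of $H$ differ by at least $2^K$, and (4.1) follows.

In case (b), apply (4.1) with $K=\lceil\log j\rceil$. As $2^{-j}\le150^{-K}$ for large $j$, condition (iii) of Theorem 3.1 holds.

In case (a), let $\Lambda$ be a microscopic Borel set and fix $m_0$. Cover $\Lambda$ as in Definition 0.2, with $\varepsilon=150^{-2^{m_0}}$. Apply (4.1) to the first $2^{m_0}$ arcs, and then to the arcs with $2^m<j\le2^{m+1}$ for each $m\ge m_0$. This gives

$$\sigma(\Lambda)\le8\sum_{m\ge m_0}\big(2^{-2^m}+\psi(2^{2^m})\big).$$

Letting $m_0\to\infty$ shows that $\sigma(\Lambda)=0$, and Theorem 2.1 applies. ∎

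## 5. Necessity of (0.3) for mixing sequences

The counterexample in Theorem 2.1 is in general not ergodic. We now show that (0.3) cannot be weakened even if boundedness and mixing are assumed. Mixing is meant in the sense of ergodic theory: $P(A\cap T^{-n}B)\to P(A)P(B)$ for all events $A,B$.

**THEOREM 5.1.** *Let $\psi$ be positive and nonincreasing, and suppose (0.3) fails. There are a mixing stationary sequence $X$ with values $\pm1$, mean zero and $|r(n)|\le\psi(n)$ for all $n\ge1$, and nonrandom signs $a_k$, such that*

$$\limsup n^{-1}\textstyle\sum_{k\le n}a_kX_k=1\quad\text{a.s.}\tag{5.1}$$

*For the design $t_k=(1+a_k)/2$ on the line, $\limsup M_n/n=\frac12=EX_0^+$ a.s.*

The divergence of the series enters only through the following lemma.

**LEMMA 5.2.** *Let $L\ge2$ be an integer, and let $\phi$ be positive and nonincreasing with $\sum_j\phi(L^j)/j=\infty$. There are points $c_1,\dots,c_J\in\mathbb T$ and a probability vector $(p_1,\dots,p_J)$ such that*

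$$\Big|\sum_{j=1}^Jp_j(1-n/L^j)^+e(nc_j)\Big|\le\phi(n)\qquad\text{for all }n\ge1.\tag{5.2}$$

**PROOF.** Put $Z=\sum_{j\le J}\phi(L^j)/j$ and $p_j=\phi(L^j)/(jZ)$. Take the $c_j$ independent and uniform. If $L^{u-1}\le n<L^u$, only terms with $j\ge u$ contribute, and

$$\textstyle\sum_{j\ge u}p_j^2\le2\phi(n)^2/(uZ^2).$$

By Hoeffding's inequality for the real and imaginary parts, (5.2) fails at this $n$ with probability at most $4\exp(-uZ^2/8)$. For $J$ large, $Z$ is so large that $\sum_{u\ge1}4L^u\exp(-uZ^2/8)<1$. ∎

**PROOF OF THEOREM 5.1.** We use Baire's theorem, with a metric modelled on the one Tikhonov (2007) introduced for mixing transformations.

Let $\mathcal P$ be the set of laws of mixing stationary sequences of signs with mean zero and $|r(n)|\le\psi(n)$ for $n\ge1$. It contains fair coin tossing. For a stationary law $\mu$, let $\mu_w$ be the law of $(X_1,\dots,X_w)$. Let $\mu_{w,n}$ be the joint law of this window and $(X_{n+1},\dots,X_{n+w})$. Using total variation distance, put

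$$\Delta_w(\mu,\nu)=\sup_{n\ge0}\|\mu_{w,n}-\nu_{w,n}\|,\qquad\Delta=\sum_{w\ge1}2^{-w}\Delta_w.$$

The law $\mu$ is mixing exactly when

$$\alpha_w(n):=\|\mu_{w,n}-\mu_w\times\mu_w\|\to0\quad\text{as }n\to\infty,\text{ for each }w.$$

A Cauchy sequence in $(\mathcal P,\Delta)$ converges weakly to a stationary law, and for each $w$ the joint laws converge uniformly in $n$. The limit is therefore mixing, and it inherits the conditions on the mean and covariances. So $(\mathcal P,\Delta)$ is complete.

For $m\ge2$, let $G_m$ consist of the laws in $\mathcal P$ for which there are $N>m$ and signs $a_{m+1},\dots,a_N$ with

$$P\Big\{\max_{m<n\le N}\frac1n\sum_{k=m+1}^na_kX_k>1-\frac1m\Big\}>1-\frac1m.\tag{5.3}$$

This set is open. To show that it is dense, fix $\mu\in\mathcal P$. For each integer $h\ge2$ we construct a law $\nu\in G_m$, and we then show that $\Delta(\mu,\nu)\to0$ as $h\to\infty$.

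*Step 1: blocks driven by a rotation.* Choose a map $\Xi=(\Xi_0,\dots,\Xi_{h-1}):\mathbb T\to\{\pm1\}^h$ which carries Lebesgue measure to $\mu_h$ and is constant on each arc of a partition into at most $2^h$ arcs. Put

$$\gamma=\frac1{20m^2},\qquad D=\frac{2^{h+2}}\gamma,\qquad L=\frac{Dm(8m)^{Dh}}\gamma,\qquad\phi(n)=\min\{\psi(2hn),1/h\}.$$

Since $L\ge2h$ and $\psi$ is bounded, $\phi(L^j)$ is at least a constant multiple of $\psi(L^{j+1})$. So Lemma 5.2 applies.

Let $\kappa$ have law $(p_j)$. Given $\kappa$, let $\zeta\in[-\frac12,\frac12)$ have the Fejér density with Fourier coefficients $(1-|n|/L^\kappa)^+$. Put $\Theta=c_\kappa+\zeta$. By (5.2), $|Ee(n\Theta)|\le\phi(|n|)$ for $n\ne0$.

Independently, let $\Phi$ be uniform on $\mathbb T=[0,1)$ and $U$ uniform on $\{0,\dots,h-1\}$. Write $k+U=ih+s$ with $0\le s<h$, say that time $k$ lies in *block* $i$, and define

$$V_k=\Phi+i\Theta,\qquad Y_k=\Xi_s(V_k).$$

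The sequence $(V_k,Y_k)$ is stationary. Given $U$, each block of $Y$ has law $\mu_h$. For real $f,g\in L^2(\mathbb T)$ and $l\ge1$, expansion in Fourier series gives

$$\big|\operatorname{Cov}\big(f(\Phi+i\Theta),\,g(\Phi+(i+l)\Theta)\big)\big|\le\sum_{n\ne0}|\hat f(n)\hat g(n)|\,\phi(|n|l)\le\phi(l)\|f\|_2\|g\|_2.\tag{5.4}$$

Condition on $U$. If times $0$ and $n\ge1$ lie in one block, the covariance of $Y_0$ and $Y_n$ is the same as under $\mu$. If they lie $l\ge1$ blocks apart, then $n\le2hl$, and (5.4) bounds the covariance by $\psi(2hl)\le\psi(n)$. The conditional means are zero. Hence $|EY_0Y_n|\le\psi(n)$ for all $n\ge1$.

*Step 2: the weights.* The weights try out possible values of $(\Theta,U,\Phi)$, one on each time scale. List the triples $(j,u,v)$ with $1\le j\le J$, $0\le u<h$ and $0\le v<D$, in order of increasing $j$. Put $n_l=m(8m)^l$ and $N=n_{JDh}$. If $(j,u,v)$ is the $l$th triple and $n_{l-1}<k\le n_l$, let $a_k$ be the value which $Y_k$ takes when $(\Theta,U,\Phi)=(c_j,u,v/D)$.

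Now let $l$ be the random position of $(\kappa,U,\lfloor D\Phi\rfloor)$ in the list. Then

$$n_l\le m(8m)^{\kappa Dh}\le\gamma L^\kappa/D.$$

The Fejér density is at most $1/(4L^\kappa x^2)$, so $|\zeta|\le1/(\gamma L^\kappa)$ with probability at least $1-\gamma$. On that event, for $n_{l-1}<k\le n_l$, the point of $\mathbb T$ used to define $a_k$ is within $1/D+n_l|\zeta|\le2/D$ of $V_k$. Thus $a_k=Y_k$ unless $V_k$ is within $2/D$ of an endpoint of one of the arcs defining $\Xi$.

Call $k$ *exceptional* if $V_k$ is that close to an endpoint. Each $k$ is exceptional with probability at most $2^{h+2}/D=\gamma$. By the maximal ergodic inequality, with probability at least $1-8m\gamma$ the proportion of exceptional times in $[1,n]$ is at most $1/(8m)$ for every $n$. Therefore, with probability at least $1-9m\gamma=1-9/(20m)$,

$$\sum_{k=m+1}^{n_l}a_kY_k\ge n_l-2n_{l-1}-\frac{2n_l}{8m}=n_l\Big(1-\frac1{2m}\Big).\tag{5.5}$$

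*Step 3: restoring mixing.* Cut $\mathbb Z$ between each pair of neighbours independently with probability $\delta=\min\{1/h,1/(2mN)\}$. Let $Y^{(i)}$, $i\in\mathbb Z$, be independent copies of $Y$, independent of the cuts. Put $X_k=Y^{(i)}_{k-i}$, where $i$ is the first point of the uncut stretch containing $k$, and let $\nu$ be the law of $X$.

As a stationary function of an i.i.d. sequence, $X$ is mixing. It has mean zero and covariances $(1-\delta)^nEY_0Y_n$, so $\nu\in\mathcal P$. The probability of a cut within $[1,N]$ is at most $1/(2m)$. Together with (5.5), this shows that $\nu\in G_m$.

*Step 4: $\nu$ is close to $\mu$.* Condition on the cuts and on the offsets $U$ of all the copies. They divide $\mathbb Z$ into *cells*, the intersections of the stretches with the blocks of the corresponding copies. Two neighbours lie in different cells with probability at most $2/h$. So, except with probability $4w/h$, each of the two windows defining $\nu_{w,n}$ lies within a cell.

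If they lie in the same cell, their conditional joint law is $\mu_{w,n}$.

They lie in different cells with probability at most $\min\{1,2n/h\}$. In that case each has law $\mu_w$, and each of the $4^w$ joint probabilities is within $1/h$ of the corresponding product. This follows from (5.4) if the cells are in one stretch, and from independence otherwise. Hence

$$\Delta_w(\mu,\nu)\le\frac{4w+4^w}h+\sup_n\min\{1,2n/h\}\,\alpha_w(n).$$

Because $\mu$ is mixing, the right side tends to zero as $h\to\infty$. This proves that $G_m$ is dense.

By Baire's theorem some law belongs to every $G_m$. Let $X$ have this law. Put $a_1=a_2=1$ and $m_1=2$. Given $m_i$, take the signs supplied by (5.3) for $m=m_i$, and let $m_{i+1}$ be the corresponding $N$. This defines $a_k$ for all $k$.

The probabilities of the resulting events in (5.3) tend to one, so a.s. infinitely many of them occur. On such an event the maximizing $n$ satisfies $m/n<1/m$, and hence

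$$n^{-1}\textstyle\sum_{k\le n}a_kX_k>1-2/m.$$

This proves (5.1). For the stated design,

$$\tfrac12\textstyle\sum_{k\le n}a_kX_k+\tfrac12\sum_{k\le n}X_k\le M_n\le\sum_{k\le n}X_k^+,$$

and the last assertion follows from the ergodic theorem. ∎

Theorem 5.1 applies, for example, to $\psi(n)=1/\log\log(n+2)$. By Corollary 1.2, monotone regression on the line can then fail to be strongly consistent although the errors are bounded and mixing. Adding the multiples of ten to the set $\{k:a_k=1\}$ gives a sequence of positive lower density along which the ergodic averages of $X$ a.s. fail to tend to zero.

The Gaussian sequence with the same covariances as $X$ is design-free, by Theorem 4.1(b). So the covariances do not by themselves decide (0.1), even for mixing sequences. Theorems 2.1 and 3.1 say exactly when they do among all stationary sequences. We have not determined the spectral measures for which every *ergodic* sequence is design-free; for that class Theorem 2.1 gives only a sufficient condition.
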